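# A short proof of the oracle property of the posterior median under multi-layer overlapping group priors and orthogonal design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu et al. introduced a Bayesian indicator model for regression with multi-layer overlapping groups and studied its posterior median. We give a short, self-contained proof that this estimator is selection consistent and is asymptotically normal on the nonzero coefficients. The setting is theirs: Gaussian errors, orthogonal design, fixed dimension, fixed nondegenerate inclusion probabilities, known error variance $\sigma^2$, and a slab variance $s^2$ with $\sqrt n\,s^2/\sigma^2\to\infty$ and $\log(s^2/\sigma^2)/n\to0$. The group structure enters through one positive constant, so a single argument covers every overlap pattern and any number of layers. No formula for the median or its threshold is needed. We also prove the soft-thresholding property, with a threshold that may depend on the other least squares coordinates. The original limit statement is corrected at the zero coefficients, where it cannot hold as printed.

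**Keywords:** oracle property; overlapping groups; posterior median; spike and slab.

## 1 Introduction

Under a prior with an atom at zero, the posterior median can vanish exactly, so it selects variables while estimating their effects. Abramovich et al. (1998) used this fact for wavelet thresholding, with a closed formula for the median under a normal slab. Johnstone and Silverman (2004) established its monotonicity, shrinkage and thresholding properties for a wider class of slabs. For independent groups and orthogonal design, Xu and Ghosh (2015) derived the oracle property, that is, selection consistency together with asymptotic normality on the true support. Zhu et al. (preprint) adapted their argument to a model with multi-layer overlapping groups (MOG), in which features belong to genes and genes belong to pathways. Canida et al. (2022) stated an analogous theorem for multivariate responses. In other directions, Castillo and van der Vaart (2012) obtained risk bounds for coordinatewise medians under dependent priors, and Jiang and Li (2015) showed that consistency on the model space implies oracle behavior of the whole posterior.

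Theorems 1 and 2 of Zhu et al. assert the oracle property for MOG. For disjoint groups, their proof solves for the median and takes limits in the resulting formula. Overlap destroys that formula, so a second argument is given for a variable shared by two groups. Both arguments calculate the posterior of a coefficient from its marginal prior, which overlooks the dependence created by shared group indicators.

Here we replace both arguments by one, which applies to the actual dependent prior. Every pattern of activity has positive prior probability. Consequently each coefficient faces a one-dimensional normal means problem whose mixture weights stay between two positive constants, whatever the other coordinates show. At a zero coefficient, the atom then carries more than half of the posterior mass. At a nonzero coefficient, the posterior distribution function crosses $1/2$ next to the least squares estimate. These two facts give the theorem.

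Section 2 describes the model and compares the proofs. Section 3 contains the results, their proofs, and two corrections to the original text. Section 4 concludes. All references to statements of Zhu et al. are to the preprint.

## 2 Methods

### 2.1 Review of the MOG model

Let $Y=X\beta+\epsilon$, where $\epsilon\sim N(0,\sigma^2I_n)$ and $X^TX=nI_p$. The least squares estimator is $\hat\beta^{LS}=X^TY/n$, and the true coefficient vector is $\beta^0$.

A *path* of variable $j$ is a pair $(k,l)$ such that $j$ belongs to level-1 group $k$ and $k$ belongs to level-2 group $l$. Variable $j$ has $M_j\ge1$ paths, and disjoint groups correspond to $M_j=1$ for all $j$. The MOG prior for the total effect of variable $j$ is

$$
\beta_j=\sum_{\text{paths }(k,l)\text{ of }j}\gamma^{(2)}_l\gamma^{(1)}_{kl}\gamma^{(0)}_{jkl}\,b_{jkl},
$$

$$
\gamma^{(2)}_l\sim Bern(\pi^{(2)}),\quad \gamma^{(1)}_{kl}\sim Bern(\pi^{(1)}_l),\quad \gamma^{(0)}_{jkl}\sim Bern(\pi^{(0)}_{kl}),\quad b_{jkl}\sim N(0,s^2),
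$$

with all indicators and all $b_{jkl}$ independent. With one layer (SOG) or more than two, a path is a chain of groups, and each path again has its own level-0 indicator and its own normal effect.

Throughout, $p$, the groups, $\beta^0$, $\sigma^2$ and the inclusion probabilities are fixed. The level-0 probabilities lie in $(0,1)$ and the group probabilities in $(0,1]$. The slab variance $s^2>0$ is nonrandom and may depend on $n$. We write $\hat\beta^{Med}_j$ for the median of the marginal posterior of $\beta_j$.

### 2.2 Counting active paths

Call a path active if all its indicators equal one. Let $K_j$ be the number of active paths of variable $j$, and put $K=(K_1,\dots,K_p)$. With the convention $N(0,0)=\delta_0$, we use only two properties of the prior:

$$
\text{given }K,\text{ the }\beta_j\text{ are independent and }\beta_j\sim N(0,K_js^2); \tag{1}
$$

$$
\rho(\kappa):=P(K=\kappa)\ge c>0\quad\text{for all }\kappa\in\prod_{j=1}^p\{0,\dots,M_j\}, \tag{2}
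$$

where $c$ does not depend on $n$. Property (1) holds because different paths carry independent normal effects. For (2), set every group indicator to one and switch on exactly $\kappa_j$ level-0 indicators of each variable $j$. This event has positive probability and gives $K=\kappa$. There are finitely many $\kappa$, so we may take $c=\min_\kappa\rho(\kappa)$.

### 2.3 Comparison to existing proofs

The closest earlier argument is that of Xu and Ghosh (2015, Theorem 4). The rate conditions are theirs, and bounds (5) and (6) below are the usual Bayes factor estimates, which they also use. Locating a median through the limit of a distribution function is a standard device (see van der Vaart, 1998, Chapter 21). The monotonicity argument for our Theorem 2 follows the approach of Johnstone and Silverman (2004, Lemma 2).

Our contribution is the reduction in Lemma 1 and its combination with these devices. It removes the inversion of the posterior distribution function, the analysis of the threshold, and the separate treatment of overlap. It also avoids comparing joint models, which the route of Jiang and Li (2015) would require. None of these works is invoked in the proofs.

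Table 1: Comparison of proofs of the oracle property

| Proof | Posterior analyzed | Overlap treated | Uses a formula for the median |
|---|---|---|---|
| Xu and Ghosh (2015) | Exact, for independent groups | None | Yes |
| Zhu et al. | Computed from the marginal prior | One variable in two groups, separately | Yes, for disjoint groups |
| This paper | Exact, for the dependent prior | Arbitrary | No |

## 3 Asymptotic property of the posterior median under orthogonal design

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put

$$
\theta_j=\frac{\sqrt n\,\beta_j}{\sigma},\qquad Z_j=\frac{\sqrt n\,\hat\beta_j^{LS}}{\sigma},\qquad v=\frac{ns^2}{\sigma^2},\qquad a_h=\frac{hv}{1+hv}\quad(h=0,1,\dots),
$$

and write $Z_{-j}=(Z_i)_{i\ne j}$.

**Lemma 1.** *In the setting of Section 2.1, fix $j$. There are weights $w_0,\dots,w_{M_j}\in[c,1]$, depending on the data only through $Z_{-j}$, such that the posterior of $\theta_j$ is proportional to $\phi(Z_j-\theta)\,G(d\theta)$, where $G=\sum_h w_hN(0,hv)$. Explicitly,*

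$$
\theta_j\mid Y\ \sim\ q_0\delta_0+\sum_{h=1}^{M_j}q_hN(a_hZ_j,a_h),\qquad q_h\propto \frac{w_h}{\sqrt{1+hv}}\,e^{a_hZ_j^2/2},\qquad \sum_{h=0}^{M_j}q_h=1. \tag{3}
$$

**Proof:** By orthogonality, the likelihood is proportional to $\prod_i\phi(Z_i-\theta_i)$. Let $f_h$ be the $N(0,1+hv)$ density. Using (1), integrate out the $\theta_i$ with $i\ne j$ and sum over the values of $K$. Up to a normalizing constant, this leaves $\phi(Z_j-\theta)\,G(d\theta)$ with

$$
w_h=\frac{\sum_{\kappa:\,\kappa_j=h}\rho(\kappa)\prod_{i\ne j}f_{\kappa_i}(Z_i)}{\sum_{\kappa:\,\kappa_j=h}\prod_{i\ne j}f_{\kappa_i}(Z_i)}, \tag{4}
$$

since the denominator is the same for every $h$. Thus $w_h$ is a weighted average of values of $\rho$, and it lies in $[c,1]$ by (2). Normal conjugacy and the identity $f_h(z)=\phi(z)(1+hv)^{-1/2}e^{a_hz^2/2}$ give (3). ■

The distribution function of (3) is strictly increasing because $q_1>0$, so the median is unique. Denote it by $\hat\theta_j=\sqrt n\,\hat\beta^{Med}_j/\sigma$.

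**Theorem 1.** *In the setting of Section 2.1, with any overlap and any number of layers, suppose that $\sqrt n\,s^2/\sigma^2\to\infty$ and $\log(s^2/\sigma^2)/n\to0$ as $n\to\infty$. Let $\mathcal A=\{j:\beta^0_j\ne0\}$ and $\mathcal A_n=\{j:\hat\beta^{Med}_j\ne0\}$. Then, under $\beta^0$,*

$$
P(\mathcal A_n=\mathcal A)\to1\qquad\text{(Selection consistency)}
$$

$$
\sqrt n\,(\hat\beta^{Med}-\beta^0)\xrightarrow{d}N(0,\sigma^2D)\qquad\text{(Asymptotic normality)}
$$

*where $D$ is diagonal, with $D_{jj}=1$ for $j\in\mathcal A$ and $D_{jj}=0$ otherwise.*

**Proof:** The assumptions give $v/\sqrt n\to\infty$ and $\log(1+v)=o(n)$. In particular, $a_h\to1$ for $h\ge1$.

If $\beta^0_j=0$, then $Z_j\sim N(0,1)$, and Lemma 1 gives

$$
1-q_0\le\sum_{h=1}^{M_j}\frac{q_h}{q_0}\le\frac{M_j}{c\sqrt v}\,e^{Z_j^2/2}\xrightarrow{p}0. \tag{5}
$$

The median is zero whenever $q_0>1/2$, so $P(\hat\beta^{Med}_j=0)\to1$.

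If $\beta^0_j\ne0$, then $Z_j/\sqrt n\xrightarrow{p}\beta^0_j/\sigma\ne0$, and Lemma 1 gives

$$
q_0\le\frac{q_0}{q_1}\le\frac1c\exp\left\{\frac{\log(1+v)-a_1Z_j^2}{2}\right\}\xrightarrow{p}0. \tag{6}
$$

For $h\ge1$ we also have $|(1-a_h)Z_j|\le|Z_j|/v\xrightarrow{p}0$. Hence, for every fixed $u$,

$$
P(\theta_j\le Z_j+u\mid Y)=q_0\,I(Z_j+u\ge0)+\sum_{h=1}^{M_j}q_h\,\Phi\!\left(\frac{u+(1-a_h)Z_j}{\sqrt{a_h}}\right)\xrightarrow{p}\Phi(u).
$$

For any $\delta>0$ we have $\Phi(-\delta)<1/2<\Phi(\delta)$, so $|\hat\theta_j-Z_j|\le\delta$ with probability tending to one. That is, $\sqrt n(\hat\beta^{Med}_j-\hat\beta^{LS}_j)\xrightarrow{p}0$. In particular, $P(\hat\beta^{Med}_j\ne0)\to1$.

Since $p$ is fixed, the two cases give $P(\mathcal A_n=\mathcal A)\to1$ and

$$
\sqrt n(\hat\beta^{Med}-\beta^0)=D\sqrt n(\hat\beta^{LS}-\beta^0)+o_p(1).
$$

As $\sqrt n(\hat\beta^{LS}-\beta^0)\sim N(0,\sigma^2I)$, Slutsky's theorem finishes the proof. ■

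Zhu et al. also assert that the median is a soft-thresholding estimator. Theorem 1 did not need this property, but it follows from the same lemma, for every sample size.

**Theorem 2.** *In the setting of Section 2.1, fix $n$, $s^2$, $j$ and $Z_{-j}$, and let $m(z)$ be the value of $\hat\theta_j$ when $Z_j=z$. Then $m$ is odd, continuous and nondecreasing, and $0\le m(z)\le z$ for $z\ge0$. There is a threshold $t=t(Z_{-j})\in(0,\infty)$ such that $m(z)=0$ if and only if $|z|\le t$. If $M_j=1$, then, with $q_1$ from (3) and $\Phi^{-1}(1)=\infty$,*

$$
m(z)=\operatorname{sgn}(z)\left(a_1|z|-\sqrt{a_1}\;\Phi^{-1}\!\left(\frac1{\max(1,2q_1)}\right)\right)_+. \tag{7}
$$

**Proof:** Let $F_z$ be the distribution function of (3) when $Z_j=z$, so that $m(z)>x$ if and only if $F_z(x)<1/2$. The measure $G$ is symmetric and does not depend on $z$, so $m$ is odd. By (3), $F_z(x)$ is continuous in $z$. The inequalities $F_z(m(z)-\delta)<1/2<F_z(m(z)+\delta)$ therefore persist when $F_z$ is replaced by $F_{z'}$ with $z'$ near $z$. Hence $m$ is continuous. Next,

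$$
\frac{1-F_z(x)}{F_z(x)}=\frac{\int_{(x,\infty)}e^{z(\theta-x)-\theta^2/2}\,G(d\theta)}{\int_{(-\infty,x]}e^{z(\theta-x)-\theta^2/2}\,G(d\theta)}.
$$

As $z$ increases to infinity, the numerator increases strictly to infinity and the denominator decreases. So $F_z(x)$ decreases strictly to zero, and $m$ is nondecreasing.

At $z=0$ we have $F_0(0)=(1+q_0)/2>1/2$, so $F_t(0)=1/2$ for exactly one $t>0$. Thus $m(z)>0$ if and only if $z>t$, and by oddness $m(z)<0$ if and only if $z<-t$. For $z\ge0$, each component of (3) has median $a_hz\le z$, so $F_z(z)\ge1/2$ and $m(z)\le z$.

Finally, if $M_j=1$ and $x,z\ge0$, then $1-F_z(x)=q_1\Phi((a_1z-x)/\sqrt{a_1})$. Solving $F_z(x)<1/2$ for $x$ and using oddness gives (7). ■

**Remarks:**

(1) Zhu et al. print the limit $N(0,\sigma^2I)$ for the whole vector. When all coefficients are nonzero, this is Theorem 1. When some $\beta^0_j=0$, it is false: selection consistency makes $\sqrt n(\hat\beta_j^{Med}-\beta_j^0)$ exactly zero with probability tending to one. The matrix $D$ is therefore forced. It agrees with the formulation on the active set in Xu and Ghosh (2015).

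(2) The weights $w_h$ cannot in general be replaced by marginal prior probabilities, even for disjoint groups. Take two variables in one level-1 group within one level-2 group, and let all inclusion probabilities be $1/2$. Then $\rho(0,0)=13/16$, and the other three values of $\rho$ are $1/16$. For $j=1$, formula (4) gives

$$
\frac{w_1}{w_0}=\frac{1+L}{13+L},\qquad L=\frac{f_1(Z_2)}{f_0(Z_2)},
$$

whereas the marginal prior odds are $1/7$. The threshold solves $q_1\Phi(\sqrt{a_1}\,t)=1/2$ with $q_1$ evaluated at $Z_1=t$. Since $q_1$ is strictly increasing in $w_1/w_0$, the threshold does vary with $Z_2$. Formula (7) is the corrected form of the formula in Lemma 1 of Zhu et al.

(3) Both theorems hold for every prior satisfying (1) and (2). This includes the product of the MOG marginal priors, to which the posterior calculations of Zhu et al. correspond. It also includes MOG with fixed beta hyperpriors on the inclusion probabilities, because $\rho(\kappa)$ is then an average of positive numbers.

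## 4 Conclusions

Under orthogonal design and the assumptions of Section 2.1, the layers and overlaps of MOG affect the posterior of a coefficient only through finitely many weights in $[c,1]$. Under the two rate conditions, such weights are negligible against the Bayes factors in (5) and (6). The oracle property then follows by evaluating the posterior distribution function at two points.

As in the theorems of Zhu et al., the analysis does not cover growing dimension, correlated designs, or hyperpriors on $s^2$ and $\sigma^2$.
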